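\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\LS}{L_{\mathcal{S}_i}}
\newcommand{\LD}{L_{\mathcal{D}_i}}

\title{A Short Convergence Proof for Meta-Learning\\ with Adaptation over Partial Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ANIL (almost no inner loop) is a variant of model-agnostic meta-learning that adapts only part of the model to each task. Ji, Lee, Liang and Poor (2020) bounded its convergence rate and complexity for strongly-convex and for nonconvex inner-loop losses. Their proof expands the meta gradient into sums of matrix products and estimates four Lipschitz constants, separately for each geometry. We prove both of their theorems, under the same assumptions, by one short argument. It follows the linearization error of the inner loop, which satisfies a one-line recursion and directly gives the descent inequality for the outer loop. No closed form or Lipschitz estimate for the meta gradient is needed. The argument also gives a faster rate. If each of the $N$ inner steps contracts by a factor $q$, a larger outer stepsize improves the factor $q^{N/2}$ in the rate for the adapted parameters to $q^{N-1}$.
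\end{abstract}

\section{Introduction}

Meta-learning uses a collection of related tasks to prepare a model for learning a new task from little data. Model-agnostic meta-learning (MAML) \citep{finn} does this with two loops. An inner loop takes $N$ gradient steps on a task, and an outer loop trains the point from which those steps start. The ANIL algorithm of \citet{raghu} lowers the cost by restricting the inner loop to a block $w$ of the parameters. The remaining block $\phi$ is shared by all tasks.

The convergence theory of ANIL is due to \citet{jllp}. Their main theorem concerns a strongly-convex inner loop, where the two blocks behave very differently. The outer stepsize for $w$ may grow exponentially with $N$, and the error in $w$ decays exponentially with $N$, while the bound for $\phi$ levels off. A second theorem covers nonconvex inner loops. Most of each proof is spent showing that each block of the meta gradient is Lipschitz in each block of the parameters.

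These Lipschitz estimates are used only to bound the first-order Taylor remainder of the meta objective. It is therefore natural to ask whether the remainder can be bounded directly. We show that it can, and that the resulting proof is much shorter.

\subsection{Summary of Contributions}

\begin{itemize}
\item \textbf{One proof for both geometries.} We prove Theorems 1 and 2 of \citet{jllp}, including the complexity bounds. The tools are the chain rule, Taylor's formula and a geometric sum. The geometry of the inner loop enters through a single number $q$.
\item \textbf{No loss of strength.} In the strongly-convex case we recover the stated dependence on $N$ and on the strong-convexity parameter, and also the explicit inequality behind the original $\cO(\cdot)$ bounds. A larger stepsize improves $q^{N/2}$ to $q^{N-1}$.
\end{itemize}

The idea is as follows. Perturb $(w,\phi)$, and compare the true change in the inner iterate with the change predicted by linearization. The perturbation of $\phi$ contributes the same linear term to both, so that term cancels. What remains is an error that is multiplied by at most $q$ at each step and then receives a quadratic increment. Summing these increments gives a descent inequality with a separate coefficient for each block.

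\subsection{Related Works}

\noindent\textbf{Theory for MAML and ANIL.}
\citet{fallah} and \citet{jyl} analyzed MAML with one and with several inner steps. The theorems proved here are those of \citet{jllp}; see also the thesis of \citet{thesis}. We know of no different proof of them. \citet{collins} and \citet{yuksel} studied another question, namely whether ANIL recovers a shared linear representation.

\medskip
\noindent\textbf{Smoothness of unrolled computations.}
\citet[Lemma 4.3]{roulet} propagate Lipschitz and smoothness constants through a chain of computations by two scalar recursions. This is the closest precedent for our argument. Related estimates for unrolled bilevel problems appear in \citet{bao}, in \citet{shen}, and in \citet{zhang}, who treat several curvature classes with a fixed inner initialization. These works bound the Lipschitz constant of a Jacobian and arrive at one smoothness constant for the whole outer variable. One constant does not give Theorem~\ref{th:sc}, which needs the curvature in the trained initialization $w$ to decay with $N$ even though the curvature in $\phi$ does not.

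\medskip
\noindent\textbf{Techniques we borrow.}
Our first step is the usual stability estimate for gradient descent, as in \citet{hardt} and \citet[Lemma 1]{jllp}. Subtracting a linearized trajectory from a perturbed one is the classical way to show that solutions of differential equations depend differentiably on their data \citep{teschl}. The linearized trajectory is what forward-mode differentiation computes \citep{franceschi}. Our outer-loop argument is that of \citet{ghadimi}, with two stepsizes as in \citet{jllp}. Our contribution is to replace the smoothness analysis of ANIL by the remainder estimate in Proposition~\ref{pr:rem}. No result from these works is assumed in the proofs.

\medskip
\noindent\textbf{Notations.}
Vector norms are Euclidean and matrix norms are spectral. We write $z=(w,\phi)$. The Jacobian of a map $G$ is $DG$, and its blocks are $D_wG$ and $D_\phi G$.

\section{Problem Formulation and Algorithm}

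Tasks $i$ are drawn from a distribution $p_{\mathcal T}$. Task $i$ has a training loss $\LS$ and a test loss $\LD$. Started from $z=(w,\phi)$, its inner loop computes
\begin{equation}\label{eq:inner}
w^i_0(z)=w,\qquad w^i_{m+1}(z)=w^i_m(z)-\alpha\nabla_w\LS\big(w^i_m(z),\phi\big),\qquad 0\le m<N,
\end{equation}
where $\alpha>0$ and $N\ge1$. The goal is to minimize the meta objective
\[
F(z)=\E_{i\sim p_{\mathcal T}}F_i(z),\qquad F_i(z)=\LD\big(w^i_N(z),\phi\big).
\]
\citet{jllp} denote $F$ by $L^{meta}$.

\subsection{ANIL Algorithm}

ANIL is mini-batch stochastic gradient descent on $F$ with one stepsize for each block. At the iterate $z^k=(w^k,\phi^k)$ it draws a fresh batch $\mathcal B_k$ of $B$ independent tasks and sets
\begin{equation}\label{eq:outer}
(g_w,g_\phi)=\frac1B\sum_{i\in\mathcal B_k}\nabla F_i(z^k),\qquad
w^{k+1}=w^k-\beta_wg_w,\qquad \phi^{k+1}=\phi^k-\beta_\phi g_\phi .
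\end{equation}
As in \citet{jllp}, the output $\bar z$ is drawn uniformly from $z^0,\dots,z^{K-1}$.

Back-propagation through \eqref{eq:inner} evaluates $\nabla_w\LS$, $\nabla_w^2\LS$ and $\nabla_\phi\nabla_w\LS$ once per inner step, and $\nabla\LD$ once at the end. A run therefore costs
\begin{equation}\label{eq:cost}
KB(N+1)\text{ gradients in }w,\quad KB\text{ gradients in }\phi,\quad 2KBN\text{ second-order derivatives}.
\end{equation}

\subsection{Technical Assumptions and Definitions}

The assumptions are those of \citet{jllp}. They hold for every task $i$, and all Lipschitz conditions refer to the joint variable $z$.

\begin{Assumption}\label{as:1}
The gradients $\nabla\LS$ and $\nabla\LD$ are $L$-Lipschitz, and $\LD$ is $M$-Lipschitz.
\end{Assumption}

\begin{Assumption}\label{as:2}
The derivative $\nabla_w^2\LS$ is $\rho$-Lipschitz, and $\nabla_\phi\nabla_w\LS$ is $\tau$-Lipschitz.
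\end{Assumption}

As in the original analysis, the initial gap $\Delta=F(z^0)-\inf F$ is finite, and $\cO(\cdot)$ hides factors that depend on $L,M,\rho,\tau$ and $\Delta$.

\begin{Definition}
For $0<\epsilon\le1$, the output $\bar z$ is $\epsilon$-accurate if $\E\|\nabla_wF(\bar z)\|^2<\epsilon$ and $\E\|\nabla_\phi F(\bar z)\|^2<\epsilon$.
\end{Definition}

\section{Convergence Analysis of ANIL}

We state two propositions that hold for any inner-loop geometry, and then specialize them. Complete proofs are in Appendices~\ref{ap:any}--\ref{ap:nc}.

\subsection{Convergence Analysis under General Inner-Loop Geometry}\label{se:any}

Let $q>0$ be any number such that
\begin{equation}\label{eq:q}
\|I-\alpha\nabla_w^2\LS(z)\|\le q\qquad\text{for all }i\text{ and }z.
\end{equation}
We do not require $q<1$. Define
\[
\sigma=\alpha\sum_{m=0}^{N-1}q^m,\qquad c=\sqrt{1+2L^2\sigma^2},\qquad H=\rho+\frac{\tau}{c}.
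\]

\begin{proposition}\label{pr:rem}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every task $i$, point $z$ and perturbation $h=(u,v)$ satisfy
\begin{align*}
1)\quad&\|\nabla_wF_i(z)\|\le Mq^N,\qquad \|\nabla_\phi F_i(z)\|\le Mc,\\
2)\quad&\big|F_i(z+h)-F_i(z)-\langle\nabla F_i(z),h\rangle\big|\le\frac{A_w}{2}\|u\|^2+\frac{A_\phi}{2}\|v\|^2,
\end{align*}
where $A_w=2\big(Lq^{2N}+MH\sigma q^{N-1}\big)$ and $A_\phi=c^2(L+MH\sigma)$.
\end{proposition}

Item 1 controls the sampling noise and item 2 is a descent inequality. The standard analysis of stochastic gradient descent needs nothing more.

\begin{proposition}\label{pr:sgd}
Under Assumptions~\ref{as:1} and~\ref{as:2}, ANIL with $0<\beta_w\le1/A_w$ and $0<\beta_\phi\le1/A_\phi$ satisfies
\begin{equation}\label{eq:master}
\beta_w\E\|\nabla_wF(\bar z)\|^2+\beta_\phi\E\|\nabla_\phi F(\bar z)\|^2
\le\frac{2\Delta}{K}+\frac{M^2}{B}\big(\beta_wq^{2N}+\beta_\phi c^2\big).
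\end{equation}
\end{proposition}

Each theorem below follows by substituting a value of $q$ into \eqref{eq:master}.

\subsection{Convergence Analysis under Strongly-Convex Inner-Loop Geometry}\label{se:sc}

The main result is Theorem 1 of \citet{jllp}, with the stepsize constants written out.

\begin{Theorem}\label{th:sc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let every $\LS(\cdot,\phi)$ be $\mu$-strongly convex, where $0<\mu<L$. Put $q=1-\mu^2/L^2$ and $P=L^2+M(\rho+\tau)$. Run ANIL with
\[
\alpha=\frac{\mu}{L^2},\qquad \beta_w=\frac{\gamma\,\mu^2q^{-N/2}}{2LP},\qquad \beta_\phi=\frac{\mu^3}{3L^2P},
\]
where $\gamma=1$ if $N\ge2$ and $\gamma=\sqrt q$ if $N=1$. Then
\begin{align*}
\E\|\nabla_wF(\bar z)\|^2&\le\cO\bigg(\frac{\mu^{-2}q^{N/2}}{K}+\frac{\mu^{-1}q^{N/2}}{B}\bigg),\\
\E\|\nabla_\phi F(\bar z)\|^2&\le\cO\bigg(\frac{\mu^{-2}q^{N/2}+\mu^{-3}}{K}+\frac{\mu^{-1}q^{3N/2}+\mu^{-2}}{B}\bigg).
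\end{align*}
With $C=(\mu^{-4}q^{N/2}+\mu^{-5})\epsilon^{-2}$, an $\epsilon$-accurate output costs $\cO(NC)$ gradients in $w$, $\cO(C)$ gradients in $\phi$, and $\cO(NC)$ second-order derivatives.
\end{Theorem}

For $N=1$ only, the constant in the first bound includes $1/\gamma=q^{-1/2}$. The original proof absorbs this factor for every $N$, when it replaces $q^{(N-1)/2}$ by $q^{N/2}$. Appendix~\ref{ap:const} checks that Proposition~\ref{pr:sgd} also covers the exact stepsizes and constants of that proof.

Our proof permits the larger stepsize $\beta_w=\mu q^{1-N}/(2P)$. With this choice the bound for $\phi$ is unchanged, and for every $N\ge1$ the bound for $w$ becomes
\begin{equation}\label{eq:better}
\E\|\nabla_wF(\bar z)\|^2\le\cO\bigg(q^{N-1}\Big(\frac1{\mu K}+\frac1B\Big)\bigg).
\end{equation}

\subsection{Convergence Analysis under Nonconvex Inner-Loop Geometry}\label{se:nc}

\begin{Theorem}\label{th:nc}
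Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\alpha\le a/N$ for a fixed constant $a$. There is a constant $A$, depending only on $a,L,M,\rho,\tau$, such that ANIL with $\beta_w=\beta_\phi=1/(AN)$ satisfies
\[
\E\|\nabla_wF(\bar z)\|^2+\E\|\nabla_\phi F(\bar z)\|^2\le\cO\Big(\frac NK+\frac1B\Big).
\]
An $\epsilon$-accurate output costs $\cO(N^2\epsilon^{-2})$ gradients in $w$, $\cO(N\epsilon^{-2})$ gradients in $\phi$, and $\cO(N^2\epsilon^{-2})$ second-order derivatives. The hidden constants may also depend on $a$.
\end{Theorem}

This contains Theorem 2 of \citet{jllp}, which states the rate $\cO(N/K+N/B)$ and the same costs. The stepsizes $\beta_w=\beta_\phi=1/A$ are also permitted, and they give $\cO(1/K+1/B)$. This independence of $N$ can also be read off from the explicit constants in the original appendix.

\subsection{Comparison of the Two Proofs}

Table~\ref{ta:cmp} lists what each proof has to establish. Both contain a stability estimate for the inner loop and a descent argument for the outer loop. Between these two steps, the original proof derives the meta gradient in closed form and compares products of Hessian factors along two trajectories. Here the single recursion \eqref{eq:e} takes the place of those calculations.

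\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs of Theorems~\ref{th:sc} and~\ref{th:nc}.}\label{ta:cmp}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{jllp} & This paper\\
\midrule
Closed forms for the meta gradient & two & none\\
Recursions for differences of matrix products & two per geometry & none\\
Lipschitz constants of the meta gradient & four per geometry & none\\
Recursion for the linearization error & none & one in total\\
Stability estimate and descent argument & once per geometry & once in total\\
\bottomrule
\end{tabular}
\end{table}

The comparison also explains \eqref{eq:better}. The original proof moves one block at a time. This creates a cross term of order $q^{N/2}\|u\|\|v\|$, which is split evenly between the blocks and so limits $\beta_w$. Proposition~\ref{pr:rem} moves both blocks at once, and its coefficient of $\|u\|^2$ has order $q^{N-1}$.

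\section{Conclusion}

Both convergence theorems for ANIL follow from one estimate on the linearization error of the inner loop. Strong convexity is used only to make an inner step a contraction in $w$. The exponential effect of $N$ then comes from a geometric sum.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Proofs in Section~\ref{se:any}: General Inner Loop}\label{ap:any}

\subsection{Proof of Proposition~\ref{pr:rem}}

Fix $i$, $z=(w,\phi)$ and $h=(u,v)$, and drop the superscript $i$. One inner step is the map $G(w,\phi)=w-\alpha\nabla_w\LS(w,\phi)$. It is continuously differentiable by Assumption~\ref{as:2}, and hence so are $w_m$ and $F_i$. Put
\[
z_m=(w_m(z),\phi),\qquad d_m=w_m(z+h)-w_m(z),\qquad e_m=d_m-Dw_m(z)h .
\]
Thus $d_m$ is the displacement of the $m$th iterate and $e_m$ is its linearization error. Initially $d_0=u$ and $e_0=0$.

\medskip
\noindent\textbf{Step 1: The displacement.}
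The map $G$ is $q$-Lipschitz in $w$ by \eqref{eq:q}, and $\alpha L$-Lipschitz in $\phi$ by Assumption~\ref{as:1}. Hence $\|d_{m+1}\|\le q\|d_m\|+\alpha L\|v\|$. For $m\le N$ this gives
\begin{equation}\label{eq:d}
\|d_m\|\le q^m\|u\|+L\sigma\|v\|,\qquad
\|(d_m,v)\|^2\le s_m^2:=2q^{2m}\|u\|^2+c^2\|v\|^2 .
\end{equation}
Now $|F_i(z+h)-F_i(z)|\le M\|(d_N,v)\|$. By \eqref{eq:d}, this is at most $Mq^N\|u\|$ when $v=0$, and at most $Mc\|v\|$ when $u=0$. Item 1 follows.

\medskip
\noindent\textbf{Step 2: The linearization error.}
Taylor's formula and the chain rule give, respectively,
\[
d_{m+1}=DG(z_m)(d_m,v)+r_m,\qquad Dw_{m+1}(z)h=DG(z_m)\big(Dw_m(z)h,\,v\big),
\]
where $r_m=\int_0^1\big[DG(z_m+t(d_m,v))-DG(z_m)\big](d_m,v)\,dt$. On subtracting, the terms linear in $v$ cancel:
\begin{equation}\label{eq:e}
e_{m+1}=D_wG(z_m)\,e_m+r_m .
\end{equation}
By Assumption~\ref{as:2}, $D_wG$ is $\alpha\rho$-Lipschitz and $D_\phi G$ is $\alpha\tau$-Lipschitz. Since $\|d_m\|\le s_m$ and $\|v\|\le s_m/c$,
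\[
\|r_m\|\le\frac\alpha2\big(\rho\|d_m\|+\tau\|v\|\big)s_m\le\frac{\alpha H}{2}s_m^2 .
\]
As $\|D_wG\|\le q$, the recursion \eqref{eq:e} yields
\begin{equation}\label{eq:eN}
\|e_N\|\le\frac{\alpha H}{2}\sum_{m=0}^{N-1}q^{N-1-m}s_m^2
=\frac{H\sigma}{2}\big(2q^{N-1}\|u\|^2+c^2\|v\|^2\big).
\end{equation}

\medskip
\noindent\textbf{Step 3: The test loss.}
Because $\nabla\LD$ is $L$-Lipschitz, the difference $F_i(z+h)-F_i(z)$ lies within $\frac L2s_N^2$ of $\langle\nabla\LD(z_N),(d_N,v)\rangle$. By the chain rule, $\langle\nabla F_i(z),h\rangle=\langle\nabla\LD(z_N),(d_N-e_N,v)\rangle$. Since $\|\nabla\LD\|\le M$, we obtain
\[
\big|F_i(z+h)-F_i(z)-\langle\nabla F_i(z),h\rangle\big|\le\frac L2s_N^2+M\|e_N\|.
\]
Substituting \eqref{eq:d} and \eqref{eq:eN} gives item 2. \qed

\subsection{Proof of Proposition~\ref{pr:sgd}}

The gradients $\nabla F_i$ are uniformly bounded by item 1 of Proposition~\ref{pr:rem}. Hence $\nabla F=\E_i\nabla F_i$ by dominated convergence, and item 2 holds for $F$ as well.

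Let $\E_k$ denote expectation given $z^k$, and let $b\in\{w,\phi\}$. The vector $g_b$ in \eqref{eq:outer} is an average of $B$ independent unbiased samples, so
\[
\E_kg_b=\nabla_bF(z^k),\qquad \E_k\|g_b\|^2\le\|\nabla_bF(z^k)\|^2+\frac1B\E_i\|\nabla_bF_i(z^k)\|^2 .
\]
Apply item 2 with $h=-(\beta_wg_w,\beta_\phi g_\phi)$. Using $A_b\beta_b\le1$ and then item 1, we get
\begin{align*}
\E_kF(z^{k+1})-F(z^k)
&\le\sum_b\beta_b\Big(-\|\nabla_bF(z^k)\|^2+\frac12\E_k\|g_b\|^2\Big)\\
&\le-\frac12\sum_b\beta_b\|\nabla_bF(z^k)\|^2+\frac{M^2}{2B}\big(\beta_wq^{2N}+\beta_\phi c^2\big).
\end{align*}
Take expectations and average over $k=0,\dots,K-1$. The left side telescopes to at least $-\Delta/K$, which gives \eqref{eq:master}. \qed

\section{Proof in Section~\ref{se:sc}: Strongly-Convex Inner Loop}\label{ap:sc}

We prove Theorem~\ref{th:sc} and \eqref{eq:better} together. Since $\mu I\preceq\nabla_w^2\LS\preceq LI$ and $\alpha\le1/L$, condition \eqref{eq:q} holds with $q=1-\alpha\mu=1-\mu^2/L^2$. Then $\sigma\le1/\mu$, $c^2\le3L^2/\mu^2$ and $L+MH\sigma\le P/\mu$. It follows that
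\[
A_w\le\frac{2Pq^{N-1}}{\mu},\qquad A_\phi\le\frac{3L^2P}{\mu^3}.
\]
So Proposition~\ref{pr:sgd} applies to the stated $\beta_\phi$ and to every $0<\beta_w\le\mu q^{1-N}/(2P)$. This range contains the stated $\beta_w$, because $\mu\le L$ and $\gamma q^{-N/2}\le q^{1-N}$. Throughout the range, $\beta_wq^{2N}$ and $\beta_\phi c^2$ are at most $\mu/P$. Therefore
\begin{equation}\label{eq:sc}
\beta_w\E\|\nabla_wF(\bar z)\|^2+\beta_\phi\E\|\nabla_\phi F(\bar z)\|^2\le\frac{2\Delta}{K}+\frac{2M^2\mu}{PB}.
\end{equation}
Dividing by the stated $\beta_w$ gives the rate for $w$, and dividing by the largest $\beta_w$ in the range gives \eqref{eq:better}.

In both cases $\beta_w\ge\beta_\phi$. Dividing \eqref{eq:sc} by $\beta_\phi$ thus bounds both expectations by $\cO(\mu^{-3}/K+\mu^{-2}/B)$, which implies the rate for $\phi$. It also shows that $K=\cO(\mu^{-3}\epsilon^{-1})$ and $B=\cO(\mu^{-2}\epsilon^{-1})$ suffice for $\epsilon$-accuracy. Then $KB=\cO(\mu^{-5}\epsilon^{-2})$, and \eqref{eq:cost} gives the costs. \qed

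\section{Proof in Section~\ref{se:nc}: Nonconvex Inner Loop}\label{ap:nc}

Condition \eqref{eq:q} holds with $q=1+\alpha L$. Since $\alpha\le a/N$, we have $q^{N-1}\le q^N\le e^{aL}$ and $\sigma\le ae^{aL}$. Hence $A_w$, $A_\phi$ and $q^{2N}+c^2$ are all bounded by a constant $A$ that depends only on $a,L,M,\rho,\tau$. For $\beta_w=\beta_\phi=\beta\le1/A$, Proposition~\ref{pr:sgd} gives
\[
\E\|\nabla F(\bar z)\|^2\le\frac{2\Delta}{\beta K}+\frac{AM^2}{B}.
\]
The choice $\beta=1/(AN)$ gives the rate in Theorem~\ref{th:nc}. Thus $K=\cO(N\epsilon^{-1})$ and $B=\cO(\epsilon^{-1})$ suffice for $\epsilon$-accuracy, and \eqref{eq:cost} gives the costs. \qed

\section{Comparison with the Original Constants}\label{ap:const}

This appendix is not used in the proofs above. In the setting of Theorem~\ref{th:sc}, write $\kappa=L/\mu$. The proof in \citet{jllp} takes $\beta_w=1/(L_w+L_\phi)$ and $\beta_\phi=1/(L_\phi+L'_\phi)$, where
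\begin{align*}
L_w&=Lq^{3N/2}+\frac{2\rho M}{\mu}q^{N-1},\\
L_\phi&=\Big(L+\frac{2\tau M}{\mu}+2\kappa M\Big(\frac{\alpha\rho}{q}+\frac{2\rho}{\mu}\Big)+\kappa L\Big)q^{(N-1)/2},\\
L'_\phi&=\Big(L+\frac{\tau M}{\mu}+\frac{\kappa\rho M}{\mu}+\kappa L\Big)(2\kappa+1).
\end{align*}
We have $c^2\le1+2\kappa^2\le\kappa(2\kappa+1)$ and $1\le c\le2\kappa+1$. Comparing term by term,
\[
A_w\le2Lq^{2N}+\frac{2(\rho+\tau)M}{\mu}q^{N-1}\le L_w+L_\phi,\qquad
A_\phi\le c^2\Big(L+\frac{\rho M}{\mu}\Big)+c\,\frac{\tau M}{\mu}\le L'_\phi .
\]
So Proposition~\ref{pr:sgd} applies to the original stepsizes. The explicit inequality from which \citet{jllp} deduce their Theorem 1 is \eqref{eq:master} with $c^2$ replaced by the larger number $2(\kappa^2+1)$. It therefore follows from Proposition~\ref{pr:sgd} with no loss in any constant.

\end{document}
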